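# A cube-root law for the SPONGE objective on signed networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SPONGE method for clustering signed graphs is derived from a ratio of cuts with two regularization parameters $\tau^+,\tau^-$. We ask how well this ratio can be minimized on an arbitrary signed graph. With $\tau=\tau^+\tau^-$, we find in polynomial time a cluster within a factor $1+\min\{\tau^{-1/2},2\tau^{-1/3}\}$ of the optimum. Under the Unique Games Conjecture, the excess over 1 is optimal up to an absolute constant, for every choice of the parameters. By contrast, every threshold cut of the SPONGE eigenvector can miss the optimum by a factor linear in the number of nodes. For $k$ clusters, we prove a Cheeger inequality between the SPONGE objective and the SPONGE spectrum. We show that the eigenproblem relaxes the objective for only half of the clusters, and we construct a relaxation without this defect.

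## 1 Introduction

Many networks record dissimilarity as well as similarity. Users of a website trust or distrust one another, and pairs of time series are positively or negatively correlated. Clustering such a signed graph means finding groups of nodes that keep positive edges inside and have negative edges on their boundary. A standard method is SPONGE, due to Cucuringu, Davies, Glielmo and Tyagi [1]. It scores a cluster $C$ by its *badness*

$$\beta(C)=\frac{\operatorname{cut}^+(C)+\tau^-\operatorname{vol}^-(C)}{\operatorname{cut}^-(C)+\tau^+\operatorname{vol}^+(C)},\tag{1.1}$$

and replaces the minimization of this score by a generalized eigenproblem.

In [1] the discrete problem is set aside as NP-hard. The eigenproblem, which the authors point out is not a true relaxation, is then analyzed on a random model. This leaves a basic question. *How well can (1.1) be minimized on an arbitrary signed graph, and what do the two regularizers contribute?*

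Without the regularizers, (1.1) is the non-uniform sparsest cut problem, which has no constant-factor approximation under the Unique Games Conjecture (UGC). We show that any positive amount of regularization makes a constant factor possible, and we determine how that factor depends on the parameters.

**Contributions.** Write $\tau=\tau^+\tau^-$ and $\delta=\min\{\tau^{-1/2},2\tau^{-1/3}\}$.

- We give a polynomial-time algorithm that minimizes (1.1) within a factor $1+\delta$. At the default parameters $\tau^\pm=1$ of [1], this factor is 2.
- We show that under the UGC the factor $1+\delta/200$ is NP-hard to achieve. For weak regularization, the best possible factor is therefore $\Theta(\tau^{-1/3})$.
- We show that, at any given scale, the negative edges in the SPONGE eigenproblem can be replaced by vertex weights at the cost of an absolute constant.
- We deduce two-sided bounds on the $k$-way SPONGE objective, both from the SPONGE eigenvalues and from a new polynomial-time relaxation.

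**Paper outline.** Section 2 reviews related work, and Section 3 describes the algorithm. Sections 4 and 5 state the results for one cluster and for $k$ clusters. Section 6 gives worst-case examples, and Section 7 lists open directions. The theorems are proved in the appendix.

**Notation.** A signed graph on a set $V$ of $n$ vertices is given by symmetric nonnegative weight matrices $A^+,A^-$ with zero diagonal and disjoint supports. We assume that no vertex is isolated. The degrees, degree matrices and Laplacians are $d_u^\pm$, $D^\pm$ and $L^\pm=D^\pm-A^\pm$.

For $C\subseteq V$, $\operatorname{cut}^\pm(C)$ is the $A^\pm$-weight of the edges leaving $C$, and $\operatorname{vol}^\pm(C)=\sum_{u\in C}d_u^\pm$. For a symmetric matrix $B$ we write $B(x)=x^TBx$ and $B(C)=B(\mathbf 1_C)$. The letters $K,K_0,K_1,\dots$ denote absolute constants. In computational statements all weights and parameters are rational, and "poly" refers to their bit length.

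## 2 Related literature

**Signed clustering.** The guarantees for SPONGE in [1], and for its normalized variant in [2], concern signed stochastic block models. The same is true of the results for matrix power means [3] and for exact recovery [4]. Atay and Liu [5] prove worst-case Cheeger inequalities for the Signed Laplacian, which measures a different objective. We know of no worst-case analysis of (1.1).

**Ratios of two cuts.** Adding one vertex, joined to each $u$ with capacity $\tau^-d_u^-$ and demand $\tau^+d_u^+$, turns (1.1) into an instance of non-uniform sparsest cut. This gives the best previous factor that we know of, $O(\sqrt{\log n})$ [6]. The general problem is UGC-hard within any constant [7, 8], and has no Cheeger-type approximation either [9]. Spectral guarantees for it depend on the conductance of the first graph [10] or on higher generalized eigenvalues [11].

**Many clusters.** Higher-order Cheeger inequalities for unsigned graphs are due to Lee, Oveis Gharan and Trevisan [12] and to Louis, Raghavendra, Tetali and Vempala [13]. Li [14] recently obtained the sharp form, which we use as a black box. A $k$-way inequality for unregularized pairs of Laplacians was posed as a problem in the work on constrained clustering [15] that inspired SPONGE.

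**Borrowed techniques.** Minimizing a cut-to-volume ratio by flows is classical [16, 17], and our sweep is the one in [10]. The hardness proof uses the symmetric double cover for Min UnCut (see [18]) and Trevisan's recursive partitioning [19]. The semidefinite program in Section 5 is the correlation clustering relaxation of [20, 21]. The smoothing in Lemma 3 is in the spirit of Ledoux [22].

## 3 An algorithm for the SPONGE objective

Fix $\tau^+,\tau^->0$, and let

$$Q=L^++\tau^-D^-,\qquad P=L^-+\tau^+D^+ .$$

Then $Q+P\succ0$, so $\beta(C)=Q(C)/P(C)\in[0,\infty]$ is defined for every nonempty $C$. A single vertex has badness at most $\max\{\tau^-,1/\tau^+\}$. For $1\le k\le n$, define

$$\mathrm{OPT}_k=\min\sum_{i=1}^k\beta(C_i),\qquad \beta_k=\min\,\max_{i\le k}\beta(C_i),$$

where both minima run over disjoint nonempty sets $C_1,\dots,C_k$. The two discrete problems posed in [1] are $\beta_1$ and $\mathrm{OPT}_k$.

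We list the generalized eigenvalues of $(Q,P)$ in increasing order. Thus $\lambda_i\in[0,\infty]$ is the least $\lambda$ such that $Q(x)\le\lambda P(x)$ on some $i$-dimensional subspace.

Multiplying $A^-$ and $\tau^+$ by a constant, and dividing $\tau^-$ by it, only rescales $\beta$. So the difficulty of the problem depends on the parameters only through $\tau$.

Consider the denominator of (1.1) at an optimal cluster. If its volume term is a sizeable part of it, we can drop $\operatorname{cut}^-$, and what remains can be minimized exactly. Otherwise $\operatorname{vol}^+$ is small, and a multiple of it can be added to the numerator at little cost. This extra term is what allows an eigenvector to be rounded with a bounded multiplicative loss.

**Algorithm 1.** Return the nonempty set of least badness among the following candidates.

1. The single vertices.
2. A set minimizing $Q(C)/\operatorname{vol}^+(C)$, if there is a positive edge.
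3. If there is a negative edge, the sets $\{u:x_u>t\}$ and $\{u:x_u<-t\}$ for $t>0$, where $x$ minimizes

$$\frac{x^T(L^++\tau^-D^-+\mu D^+)x}{x^TL^-x},\qquad \mu=2\tau^{2/3}.\tag{3.1}$$

In (3.1) the matrix $D^+$ is on the opposite side of the fraction from where SPONGE puts it.

**Remark 1.** For fixed $r$, minimizing $Q(C)-r\operatorname{vol}^+(C)$ is a minimum $s$–$t$ cut problem, so candidate 2 is found in polynomial time [16]. We treat the eigenvector in (3.1) as exact. A relative error $\xi$ in its quotient costs a factor $1+\xi$. If $C=V$ is to be forbidden, solve problem 2 inside $V\setminus\{u\}$ for each $u$; Theorems 1 and 2 are unaffected.

## 4 Analysis for a single cluster

**Theorem 1.** *For every signed graph and all $\tau^+,\tau^->0$, Algorithm 1 returns a set of badness at most $(1+\delta)\beta_1$, where $\delta=\min\{\tau^{-1/2},2\tau^{-1/3}\}$.*

The factor does not depend on the size, weights or expansion of the graph. Our next result shows that both exponents are correct.

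**Theorem 2.** *Assume the UGC, and fix any rational $\tau^+,\tau^->0$. It is NP-hard, under polynomial-time Turing reductions, to find a set of badness at most $(1+\delta/200)\beta_1$ in a weighted signed graph.*

So, assuming also P $\neq$ NP, the best achievable factor $\alpha$ satisfies $\alpha(\alpha-1)^2\,\tau=\Theta(1)$ over the whole parameter range.

**Proof sketch.** Let $r$ be the ratio of the two terms $\operatorname{cut}^-(C)$ and $\tau^+\operatorname{vol}^+(C)$ at the optimum. Candidate 2 loses a factor $1+r$, which grows with $r$. Candidate 1 loses $1+1/(r\tau)$. With $\mu\approx r\tau$ small, candidate 3 loses about $(r\tau)^{-1/2}$. Balancing the first loss against the other two gives $r\approx\tau^{-1/2}$ and $r\approx\tau^{-1/3}$.

For the lower bound, we show that a better algorithm would cut most of a nearly bipartite graph almost perfectly. Applying the Goemans–Williamson algorithm to the rest would then beat the UGC-hardness threshold for Max-Cut. The proofs are in Appendices B and C.

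## 5 Theoretical analysis for $k$ clusters

When there are no negative edges, $\tau^+\beta(C)$ is the conductance of $C$. No constant factor is therefore expected for $k\ge2$ [23], and the appropriate goal is a Cheeger inequality.

### 5.1 Replacing negative edges by vertex weights

The proofs in [12, 13] use the fact that the denominator of the Rayleigh quotient is a measure on the vertices. In SPONGE it contains a second Laplacian. The next theorem removes this obstacle.

**Theorem 3.** *For every signed graph and every $\lambda>0$ there is a diagonal matrix $M=M_\lambda$, computable in polynomial time, such that $\tau^+D^+\preceq M\preceq\tau^+D^++D^-$ and the following hold.*

1. *If $Q(x)\le\lambda P(x)$, then $Q(x)\le4\lambda M(x)$.*
2. *If $h\ne0$ and $Q(h)\le\rho M(h)$, then there is $x\neq0$ with $\operatorname{supp}x\subseteq\operatorname{supp}h$ and $Q(x)\le2(\rho+\lambda)P(x)$.*

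**Proof sketch.** Solve the semidefinite relaxation of correlation clustering for the weights $A^+-2\lambda A^-$. Give each vertex the weight $\tau^+d_u^+$, plus the weight of its negative edges that the solution fractionally cuts. The two assertions follow from optimality under two explicit perturbations. The proof is in Appendix D.

### 5.2 Theoretical results for the $k$-way objective

Let $\psi_i(t)=t+\sqrt{t\log(i+1)/\tau^+}$.

**Theorem 4.** *There is an absolute constant $K$ such that, for every signed graph, all $\tau^+,\tau^->0$ and all $k\le n$,*

$$\frac12\sum_{i=1}^{\lceil k/2\rceil}\lambda_i\ \le\ \mathrm{OPT}_k\ \le\ K\sum_{i=1}^k\psi_i(\lambda_i).\tag{5.1}$$

*Moreover, one can compute in polynomial time numbers $0\le\sigma_i\le\lambda_i$ such that, for all $k\le n$,*

$$\sum_{i=1}^k\sigma_i\ \le\ \mathrm{OPT}_k\ \le\ K\sum_{i=1}^k\psi_i(\sigma_i).\tag{5.2}$$

By (5.1), $k$ small SPONGE eigenvalues always certify $k$ good clusters. Conversely, $k$ good clusters force only $\lceil k/2\rceil$ small eigenvalues, and Proposition 2 shows that this count is exact. Inequality (5.2) repairs the defect. It gives a true relaxation for all $k$ clusters, with the same loss in rounding.

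**Proof sketch.** We call a scale $\lambda$ feasible for $i$ clusters if the pair $(Q,M_\lambda)$ has $i$ eigenvalues at most $8\lambda$. By the first part of Theorem 3, every $\lambda\ge\min\{\lambda_i,\beta_i\}$ is feasible. By the second part and the unsigned theory, a feasible scale gives $\beta_i=O(\psi_i(\lambda))$. An exchange argument shows that $\mathrm{OPT}_k$ is within a constant factor of $\beta_1+\dots+\beta_k$. The proof is in Appendix E.

**Remark 2.** For $k\ge2$, requiring the clusters to cover $V$ raises the optimum by at most $2\max\{2\tau^-,1/\tau^+\}$. Indeed, discard two clusters, and split the uncovered vertices into two nonempty parts by a maximum cut of the negative edges among them. Each part satisfies $\operatorname{cut}^-\ge\operatorname{vol}^-/2$.

## 6 Worst-case examples

We first show that the change of eigenproblem in (3.1), or some other departure from SPONGE, is needed.

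**Proposition 1.** *Fix $\tau^\pm>0$. For all large $n$ there is a connected signed graph on $n$ vertices whose bottom SPONGE eigenvector $x$ is unique up to scale, and for which every nonempty set $\{u:x_u>t\}$ or $\{u:x_u<t\}$ has badness $\Omega(n)\,\beta_1$.*

*Proof.* Implied constants may depend on $\tau^\pm$. Let $m=n-4$. We start with two components.

The first is a path $u_1,\dots,u_m,z$. Its edges $u_iu_{i+1}$ are positive with weight 1, and $u_mz$ is negative with weight $m^2$. The vector with value $m-i$ at $u_i$ and $0$ at $z$ has $Q=m-1$ and $P\ge\tau^+(m-1)^3/3$. So the least eigenvalue $\lambda$ of this component is $O(m^{-2})$. It is positive because $Q\succ0$.

The second is a path $a,b,c$. The edge $ab$ is positive with weight $w=\xi m^2$, and $bc$ is negative with weight 1. From $x_a^2\le2(x_a-x_b)^2+2x_b^2$ we get $P\preceq O(w)\,Q$ on this component. For a small constant $\xi$, all its eigenvalues therefore exceed $\lambda$. Nevertheless $\beta(\{a,b\})=\tau^-/(1+2\tau^+w)=O(m^{-2})$.

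On the first component, $Q-\lambda P$ is tridiagonal with nonzero off-diagonal entries. Hence $\lambda$ is simple and $x_z\ne0$. Row $z$ reads $(\tau^--\lambda)x_z=-\lambda x_{u_m}$, so $x_z$ and $x_{u_m}$ have opposite signs. The vector $x$ vanishes on the second component.

Now join $z$ to $c$ by a positive edge, so light that the bottom eigenvalue stays simple and $x_a,x_b,x_c$ stay strictly between $x_z$ and $x_{u_m}$. A threshold set containing $u_m$ or $z$ has $Q\ge\tau^-m^2$ and $P=O(m^2)$. Any other threshold set lies in $\{u_1,\dots,u_{m-1}\}$, so it has $Q\ge1$ and $P\le2\tau^+m$. In both cases the badness is $\Omega(1/m)$. ∎

**Proposition 2.** *Fix $\tau^\pm>0$ and $k\ge3$. The ratio $\lambda_{\lceil k/2\rceil+1}/\mathrm{OPT}_k$ is unbounded over connected signed graphs.*

*Proof.* On $n=2\lceil k/2\rceil$ vertices, take a perfect matching of negative edges of weight 1. Join all other pairs by positive edges of weight $\xi$. Single vertices give $\mathrm{OPT}_k\le k\max\{\tau^-,1/\tau^+\}$. The kernel of $L^-$ has codimension $n/2$, and on it $Q(x)/P(x)\ge\tau^-/(\tau^+\xi n)$. Every subspace of dimension $n/2+1$ meets this kernel nontrivially. Let $\xi\to0$. ∎

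The form of the upper bound in (5.1) is already forced by graphs with no negative edges. Cycles require the square root, and noisy hypercubes require the logarithm [12, Section 4.4].

## 7 Discussion and future directions

The regularizers of SPONGE change the complexity of its objective. For one cluster and under the UGC, we determined the resulting approximation factor, up to a constant multiple of its excess over 1. For $k$ clusters, we bounded the objective from both sides by the spectrum.

Several questions remain: (i) finding the exact threshold at $\tau^\pm=1$, which we place between $1.005$ and $2$; (ii) removing the UGC from Theorem 2; (iii) computing the weights $M_\lambda$ without semidefinite programming; and (iv) extending the theory to $\mathrm{SPONGE}_{sym}$, whose two Laplacians are normalized differently. We have not tested Algorithm 1 on data.

## References

[1] M. Cucuringu, P. Davies, A. Glielmo, H. Tyagi. SPONGE: A generalized eigenproblem for clustering signed networks. AISTATS, 2019.

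[2] M. Cucuringu, A. V. Singh, D. Sulem, H. Tyagi. Regularized spectral methods for clustering signed networks. JMLR, 2021.

[3] P. Mercado, F. Tudisco, M. Hein. Spectral clustering of signed graphs via matrix power means. ICML, 2019.

[4] X. Wang, P. Wang, A. M.-C. So. Exact community recovery over signed graphs. AISTATS, 2022.

[5] F. M. Atay, S. Liu. Cheeger constants, structural balance, and spectral clustering analysis for signed graphs. Discrete Math., 2020.

[6] A. Chang, A. Naor, K. Ren. Optimal rounding for sparsest cut. STOC, 2025.

[7] S. Chawla, R. Krauthgamer, R. Kumar, Y. Rabani, D. Sivakumar. On the hardness of approximating multicut and sparsest-cut. Comput. Complexity, 2006.

[8] S. Khot, N. Vishnoi. The unique games conjecture, integrality gap for cut problems and embeddability of negative-type metrics into $\ell_1$. J. ACM, 2015.

[9] L. Trevisan. Is Cheeger-type approximation possible for nonuniform sparsest cut? arXiv:1303.2730.

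[10] I. Koutis, G. Miller, R. Peng. A generalized Cheeger inequality. arXiv:1412.6075.

[11] V. Guruswami, A. K. Sinop. Approximating non-uniform sparsest cut via generalized spectra. SODA, 2013.

[12] J. R. Lee, S. Oveis Gharan, L. Trevisan. Multi-way spectral partitioning and higher-order Cheeger inequalities. J. ACM, 2014; arXiv:1111.1055.

[13] A. Louis, P. Raghavendra, P. Tetali, S. Vempala. Many sparse cuts via higher eigenvalues. STOC, 2012.

[14] Y. Li. A sharp higher-order Cheeger inequality. arXiv:2609.35369.

[15] M. Cucuringu, I. Koutis, S. Chawla, G. Miller, R. Peng. Scalable constrained clustering: A generalized spectral method. arXiv:1601.04746.

[16] G. Gallo, M. Grigoriadis, R. Tarjan. A fast parametric maximum flow algorithm and applications. SIAM J. Comput., 1989.

[17] K. Lang, S. Rao. A flow-based method for improving the expansion or conductance of graph cuts. IPCO, 2004.

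[18] A. Agarwal, M. Charikar, K. Makarychev, Y. Makarychev. $O(\sqrt{\log n})$ approximation algorithms for Min UnCut, Min 2CNF Deletion, and directed cut problems. STOC, 2005.

[19] L. Trevisan. Max cut and the smallest eigenvalue. SIAM J. Comput., 2012.

[20] C. Swamy. Correlation clustering: maximizing agreements via semidefinite programming. SODA, 2004.

[21] M. Charikar, V. Guruswami, A. Wirth. Clustering with qualitative information. J. Comput. Syst. Sci., 2005.

[22] M. Ledoux. A simple analytic proof of an inequality by P. Buser. Proc. AMS, 1994.

[23] P. Raghavendra, D. Steurer, M. Tulsiani. Reductions between expansion problems. CCC, 2012.

[24] S. Khot, G. Kindler, E. Mossel, R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? SIAM J. Comput., 2007.

[25] E. Mossel, R. O'Donnell, K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. Ann. of Math., 2010.

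[26] M. Goemans, D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. J. ACM, 1995.

[27] S. Mahajan, H. Ramesh. Derandomizing approximation algorithms based on semidefinite programming. SIAM J. Comput., 1999.

## A Useful results

For an unsigned weighted graph $J$, let $\operatorname{uncut}(J)$ be the least weight left uncut by a bipartition.

**Theorem 5** ([24, 25]). *Assume the UGC. For all $\epsilon\in(0,\frac12)$ and $\xi>0$, given a graph $J$ of total weight 1, it is NP-hard to distinguish $\operatorname{uncut}(J)\le\epsilon$ from $\operatorname{uncut}(J)\ge\frac1\pi\arccos(1-2\epsilon)-\xi$.*

We have $\frac1\pi\arccos(1-2\epsilon)=\frac2\pi\arcsin\sqrt\epsilon\ge\frac2\pi\sqrt\epsilon$. So the second case may be replaced by $\operatorname{uncut}(J)\ge0.63\sqrt\epsilon$.

**Theorem 6** ([26, 27]). *Fix $\xi>0$. Given a graph $J$ of total weight $\omega\le1$, one can find in polynomial time a bipartition that leaves weight at most $\sqrt{\omega\operatorname{uncut}(J)}+\xi$ uncut.*

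This form follows from the usual analysis. An edge of semidefinite cost $s$ is left uncut with probability $\frac2\pi\arcsin\sqrt s\le\sqrt s$, and one applies Cauchy–Schwarz.

**Theorem 7** ([14]). *Let $\nu_j$ be the $j$-th smallest normalized Laplacian eigenvalue of a finite weighted graph with positive degrees. Then there are $j$ disjoint nonempty vertex sets, each of conductance $\operatorname{cut}/\operatorname{vol}$ at most $K_0\sqrt{\nu_j\log(j+1)}$.*

Theorem 7 is used only for Theorem 4. The earlier bound $O(j^2\sqrt{\nu_j})$ of [12] gives the same theorem with $i^4$ in place of $\log(i+1)$.

We repeatedly use the fact that a ratio of sums, or of integrals, of nonnegative terms is at least the least ratio of corresponding terms. We call this *averaging*.

**Lemma 1** (sweep). *For $x\in\mathbb R^V$, let $C_t=\{u:x_u|x_u|>t\}$ for $t>0$ and $C_t=\{u:x_u|x_u|<t\}$ for $t<0$. These sets lie in $\operatorname{supp}x$, and*

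$$\int\operatorname{vol}^\pm(C_t)\,dt=D^\pm(x),\quad\int\operatorname{cut}^+(C_t)\,dt\le\sqrt{2L^+(x)D^+(x)},\quad\int\operatorname{cut}^-(C_t)\,dt\ge\tfrac12L^-(x).$$

*In particular, if $x\ne0$ and $Q(x)\le rP(x)$, then some $C_t$ has badness at most $2r+2\sqrt{2r/\tau^+}$.*

*Proof.* A vertex $u$ lies in $C_t$ for a set of $t$ of measure $x_u^2$. An edge whose ends have values $a,b$ is cut for a set of $t$ of measure $\big|a|a|-b|b|\big|$, and

$$\tfrac12(a-b)^2\le\big|a|a|-b|b|\big|\le|a-b|\,(|a|+|b|).$$

Summing over the edges, with Cauchy–Schwarz for the upper bound, gives the three estimates.

For the last claim, note that $P(x)>0$, that $L^+(x)$ and $\tau^-D^-(x)$ are at most $rP(x)$, and that $D^+(x)\le P(x)/\tau^+$. Hence $\int Q(C_t)\,dt\le(r+\sqrt{2r/\tau^+})P(x)$, while $\int P(C_t)\,dt\ge P(x)/2$. Now average. ∎

## B Proof of Theorem 1

Let $C$ be optimal, and write $c=\operatorname{cut}^-(C)$ and $v=\operatorname{vol}^+(C)$. Then $P(C)=c+\tau^+v>0$ and $Q(C)\ge\tau^-c$.

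**Step 1: The volume term is large.** Suppose that $c\le\delta\tau^+v$. Then $v>0$, and the set $F$ of candidate 2 satisfies

$$\beta(F)\le\frac{Q(F)}{\tau^+\operatorname{vol}^+(F)}\le\frac{Q(C)}{\tau^+v}\le(1+\delta)\beta_1 .$$

From now on assume $c>\delta\tau^+v$. This gives

$$\delta\tau v\le Q(C),\qquad P(C)\le(1+1/\delta)\,c.\tag{B.1}$$

**Step 2: The case $\tau\ge1/64$.** Here $\delta=\tau^{-1/2}$, so (B.1) gives $v\le\delta Q(C)$. Therefore

$$\sum_{u\in C}Q(\{u\})=v+\tau^-\operatorname{vol}^-(C)\le(1+\delta)Q(C),\qquad\sum_{u\in C}P(\{u\})\ge P(C).$$

By averaging, some single vertex has badness at most $(1+\delta)\beta_1$.

**Step 3: The case $\tau<1/64$.** Here $\delta=2\tau^{-1/3}$, so $\mu=\delta\tau$ and $\sqrt{2\mu}=4/\delta<1$. Let $\nu$ be the minimum of (3.1), attained at $x$. Testing (3.1) on $\mathbf 1_C$ and using (B.1),

$$\nu\le\frac{Q(C)+\mu v}{c}\le2(1+1/\delta)\beta_1 .$$

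By Lemma 1 and the inequality of arithmetic and geometric means,

$$\int Q(C_t)\,dt\le\frac{L^+(x)+\mu D^+(x)}{\sqrt{2\mu}}+\tau^-D^-(x)\le\frac{\nu L^-(x)}{\sqrt{2\mu}}\le\frac{\delta\nu}2\int\operatorname{cut}^-(C_t)\,dt .$$

By averaging, some $C_t$ with $\operatorname{cut}^-(C_t)>0$ has badness at most $\delta\nu/2\le(1+\delta)\beta_1$. ∎

## C Proof of Theorem 2

Suppose that we have an oracle achieving the factor $1+\delta/200$. Fix a rational $\alpha$ with $\delta/200\le\alpha-1\le\delta/150$, and put

$$\epsilon=(160\alpha)^{-2},\qquad\theta=4\epsilon .$$

Since $\delta^2\tau\le1$ and $\delta^3\tau\le8$, we have $\alpha(\alpha-1)^2\tau\le150^{-2}+8\cdot150^{-3}<1/12800$. Equivalently,

$$2(\alpha-1)^2\tau<\alpha\theta.\tag{C.1}$$

### Step 1: One call to the oracle

Let $J$ be an unsigned graph with weights $w_{uv}$, positive degrees $d_u$ and total weight $\omega$. For $y\in\{-1,0,1\}^{V(J)}$, define

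$$\operatorname{bad}(y)=\sum_{uv\in E(J)}w_{uv}|y_u+y_v|,\qquad\operatorname{size}(y)=\sum_ud_u|y_u| .$$

**Lemma 2.** *If $\operatorname{uncut}(J)\le\theta\omega$, then one call to the oracle yields $y\ne0$ with $\operatorname{bad}(y)\le2\alpha\theta\operatorname{size}(y)$.*

*Proof.* Let $a=(\alpha-1)/(\alpha\theta)$. Build a signed graph on the vertices $(u,+)$ and $(u,-)$, $u\in V(J)$, as follows.

- For each $u$, join $(u,+)$ and $(u,-)$ by a negative edge of weight $d_u$.
- For each edge $uv$, join $(u,+)$ to $(v,-)$, and $(u,-)$ to $(v,+)$, by positive edges of weight $a\tau^-w_{uv}$.

For a set $C$, let $y_u=\mathbf 1_C(u,+)-\mathbf 1_C(u,-)$ and $s=\operatorname{vol}^-(C)$. Then

$$\operatorname{vol}^+(C)=a\tau^-s,\qquad\operatorname{cut}^-(C)=\operatorname{size}(y)\le s,\qquad\operatorname{cut}^+(C)\ge a\tau^-\operatorname{bad}(y).$$

The last bound is the triangle inequality. Both inequalities are equalities when $C$ contains exactly one copy of each vertex.

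An optimal bipartition of $J$ gives such a set, with $\operatorname{size}(y)=2\omega$ and $\operatorname{bad}(y)\le2\theta\omega$. Hence $\beta_1\le\tau^-(1+a\theta)/(1+a\tau)$. Since $\alpha(1+a\theta)=2\alpha-1$, the set returned by the oracle satisfies

$$a\operatorname{bad}(y)+s\le b\,\big(\operatorname{size}(y)+a\tau s\big),\qquad b=\frac{2\alpha-1}{1+a\tau}.$$

Condition (C.1) says that $2(\alpha-1)a\tau<1$, which is the same as $ba\tau<1$. As $s>0$, it follows that $\operatorname{size}(y)>0$. Using $s\ge\operatorname{size}(y)$, we get

$$a\operatorname{bad}(y)\le(b+ba\tau-1)\operatorname{size}(y)=2(\alpha-1)\operatorname{size}(y).$$

Dividing by $a$ proves the lemma. ∎

### Step 2: Cutting most of the graph

Let $J$ have total weight 1 and $\operatorname{uncut}(J)\le\epsilon$. We assign signs to its vertices in rounds. The *residual graph* consists of the edges whose ends are both unassigned.

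As long as the residual graph has weight $\omega\ge1/4$, its uncut value is at most $\epsilon\le\theta\omega$. Apply Lemma 2 to it, and give each vertex with $y_u\neq0$ the sign $y_u$. There are at most $|V(J)|$ rounds.

If a round removes edges of weight $r$ from the residual graph, then $\operatorname{size}(y)\le2r$. A removed edge is either cut in that round or contributes at least its weight to $\operatorname{bad}(y)$. So, however the assignment is completed, the removed edges that end up uncut have total weight at most

$$4\alpha\theta=16\alpha\epsilon=0.1\sqrt\epsilon .$$

### Step 3: Putting it together

The final residual graph has weight below $1/4$ and uncut value at most $\epsilon$. Theorem 6 bipartitions it, leaving weight at most $0.51\sqrt\epsilon$ uncut. Altogether we obtain a bipartition of $J$ that leaves at most $0.61\sqrt\epsilon$ uncut.

On an arbitrary input, run this procedure, and reject if some round returns $y=0$. Accept exactly when the final bipartition leaves at most $0.61\sqrt\epsilon$ uncut. This accepts whenever $\operatorname{uncut}(J)\le\epsilon$, and rejects whenever $\operatorname{uncut}(J)\ge0.63\sqrt\epsilon$. Theorem 5 completes the proof. ∎

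## D Proof of Theorem 3

Let $\mathcal X$ be the set of positive semidefinite matrices with unit diagonal and nonnegative entries. Their entries lie in $[0,1]$. For $X\in\mathcal X$, let $L_X^\pm$ be the Laplacian with weights $A^\pm_{uv}X_{uv}$. Let $\bar L_X^\pm$ and $\bar D_X^\pm$ be the Laplacian and the degree matrix with weights $A^\pm_{uv}(1-X_{uv})$.

### Step 1: Two optimality conditions

Let $X$ maximize $\sum_{u<v}(A^+_{uv}-2\lambda A^-_{uv})X_{uv}$ over $\mathcal X$.

Given $x\in\mathbb R^V$, replace $X_{uv}$ by $X_{uv}\cos(t(x_u-x_v))$. The cosines form a Gram matrix, so the Schur product theorem shows that the new matrix lies in $\mathcal X$ for small $t$. The objective changes by $-\frac{t^2}2\big(L_X^+(x)-2\lambda L_X^-(x)\big)+O(t^4)$. Hence

$$2\lambda L_X^-\preceq L_X^+\preceq L^+.\tag{D.1}$$

Given $h\ge0$, replace $X_{uv}$ by $\sqrt{(1-th_u^2)(1-th_v^2)}\,X_{uv}+th_uh_v$. This matrix lies in $\mathcal X$ for small $t>0$. The derivative of the entry at $t=0$ is

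$$\tfrac12\big[(1-X_{uv})(h_u^2+h_v^2)-(h_u-h_v)^2\big].$$

Optimality gives $\bar D_X^+(h)-L^+(h)\le2\lambda\big(\bar D_X^-(h)-L^-(h)\big)$. Drop the term $-L^-(h)$. Replacing an arbitrary vector by its absolute value preserves diagonal forms and does not increase $L^+$, so

$$\bar D_X^+\preceq L^++2\lambda\bar D_X^-.\tag{D.2}$$

### Step 2: Computing the weights

Set $M=\bar D_X^-+\tau^+D^+$, which lies between the stated bounds. Add $Z=\tau^-D^-+2\lambda\tau^+D^+$ to the right-hand sides of (D.1) and (D.2). We obtain

$$2\lambda L_X^-\preceq Q+2\lambda\tau^+D^+,\qquad\bar D_X^+\preceq Q+2\lambda M.\tag{D.3}$$

Only (D.3) is used below, and it is a pair of linear matrix inequalities in $X$. Since $Z\succeq2^{-\mathrm{poly}}I$, its solutions in $\mathcal X$ contain a ball of radius $2^{-\mathrm{poly}}$ in the off-diagonal entries. The center can be taken on the segment from the maximizer to $(I+\mathbf 1\mathbf 1^T)/2$. The ellipsoid method therefore finds a solution in polynomial time.

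### Step 3: The two assertions

Since $\bar L_X^-\preceq2\bar D_X^-$, the first inequality of (D.3) gives

$$P=L_X^-+\bar L_X^-+\tau^+D^+\preceq\frac{Q}{2\lambda}+2M .$$

If $Q(x)\le\lambda P(x)$, then $Q(x)\le Q(x)/2+2\lambda M(x)$. This is the first assertion.

For the second, write $X_{uv}=\langle\gamma_u,\gamma_v\rangle$ with unit vectors $\gamma_u\in\mathbb R^n$. Put $x^{(j)}_u=h_u\gamma_u(j)$. These vectors are supported in $\operatorname{supp}h$, and

$$\sum_jL^\pm(x^{(j)})=L_X^\pm(h)+\bar D_X^\pm(h),\qquad\sum_jD^\pm(x^{(j)})=D^\pm(h).$$

By the second inequality of (D.3),

$$\sum_jQ(x^{(j)})\le Q(h)+\bar D_X^+(h)\le2(\rho+\lambda)M(h),\qquad\sum_jP(x^{(j)})\ge M(h).$$

Finally $M(h)>0$, because $Q+M\succ0$ and $Q(h)\le\rho M(h)$. Averaging over $j$ gives the required vector. ∎

## E Proof of Theorem 4

### Step 1: Localization for vertex weights

**Lemma 3.** *Let $M=\operatorname{diag}(m_u)\succeq0$ satisfy $Q+M\succ0$, and let $\rho>0$. Suppose that $Q(x)\le\rho M(x)$ on an $i$-dimensional subspace $E$. Then there are $i$ nonzero vectors $h$ with disjoint supports, each satisfying $Q(h)\le K_1\rho\log(i+1)M(h)$.*

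*Proof.* Let $\eta=1/18$ and $\Lambda=2K_0^2\eta^{-2}\rho\log(i+2)$. Define

$$R=\Lambda(Q+\Lambda M)^{-1}M,\qquad W=MR .$$

The matrix $Q+\Lambda M$ is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. Thus $R$ is entrywise nonnegative, and $Q\mathbf 1\ge0$ gives $R\mathbf 1\le\mathbf 1$. It follows that $W$ is symmetric, positive semidefinite and entrywise nonnegative, with row sums at most $m_u$. Completing the square gives

$$M(g)-W(g)=\min_f\big[Q(f)/\Lambda+M(f-g)\big],\quad\text{attained at }f=Rg.\tag{E.1}$$

Taking $f=g$ shows that $M(g)-W(g)\le(\rho/\Lambda)M(g)$ on $E$.

*An auxiliary graph.* Take two copies $(u,1),(u,2)$ of each vertex with $m_u>0$, and two further vertices $o,o'$. Join $(u,1)$ to $(v,2)$ with weight $W_{uv}$. Join each copy of $u$ to $o$ with weight $m_u-\sum_vW_{uv}$, so that its degree is $m_u$. Finally, join $o$ to $o'$ by a very heavy edge.

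A function with values $a,b$ on the two copies and $0$ on $o,o'$ has Laplacian energy $M(a)+M(b)-2a^TWb$. Its degree-weighted squared norm is $M(a)+M(b)$. Since $M$ is definite on $E$, taking $a=b\in E$ gives an $i$-dimensional space with Rayleigh quotients at most $\rho/\Lambda$.

If $oo'$ is heavy enough, the indicator of $\{o,o'\}$ also has quotient at most $\rho/\Lambda$. Its support is disjoint from theirs, so $\nu_{i+1}\le2\rho/\Lambda$. Theorem 7 gives $i+1$ disjoint sets of conductance at most $\eta$. Again by heaviness, none of them separates $o$ from $o'$. So at least $i$ of them avoid both vertices.

*From sets to vectors.* Take one of these $i$ sets, with indicators $a,b$ on the two copies. Put $g=(a+b)/2$ and $s=\sum_um_ug_u>0$. The conductance bound says that $a^TWb\ge(1-\eta)s$. Since $W(g)=a^TWb+W(a-b)/4$, we get

$$(1-\eta)s\le W(g)\le M(g)\le s .$$

Let $f=Rg$ and $h=(f-\frac12)_+$. By (E.1), $M(f-g)\le\eta s$ and $Q(h)\le Q(f)\le\eta\Lambda s$.

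The set $Y=\{u:g_u=1\}$ has indicator $2g^2-g$. Hence $M(Y)=2M(g)-s\ge(1-2\eta)s=16\eta s$. Pointwise, $\frac12\mathbf 1_Y\le h+|f-g|$, so

$$\sqrt{M(h)}\ge\tfrac12\sqrt{16\eta s}-\sqrt{\eta s}=\sqrt{\eta s}.$$

Thus $h\ne0$ and $Q(h)\le\Lambda M(h)$.

The $i$ vectors $g$ sum to at most $\mathbf 1$, so the nonnegative vectors $f$ do too. At each vertex, at most one of them exceeds $\frac12$. The vectors $h$ therefore have disjoint supports. ∎

### Step 2: A test for each scale

Say that $\lambda>0$ is *$i$-feasible* if $Q(x)\le8\lambda M_\lambda(x)$ on some $i$-dimensional subspace. This can be checked in polynomial time from the inertia of $Q-8\lambda M_\lambda$.

**Lemma 4.** *Every positive $\lambda\ge\min\{\lambda_i,\beta_i\}$ is $i$-feasible. If $\lambda$ is $i$-feasible, then $\beta_i\le K_2\psi_i(\lambda)$.*

*Proof.* If $\lambda\ge\lambda_i$, apply the first assertion of Theorem 3 directly. If $\lambda\ge\beta_i$, that assertion gives disjoint sets $C_1,\dots,C_i$ with $Q(C_j)\le4\lambda M(C_j)$. For $x=\sum_ja_j\mathbf 1_{C_j}$ we then have $Q(x)\le2\sum_ja_j^2Q(C_j)\le8\lambda M(x)$.

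Now let $\lambda$ be $i$-feasible. Lemma 3 and the second assertion of Theorem 3 give $i$ nonzero vectors with disjoint supports and $Q(x)\le rP(x)$, where $r=K_3\lambda\log(i+1)$. If $r\le1/\tau^+$, then Lemma 1 gives $\beta_i\le5\sqrt{r/\tau^+}$.

Suppose instead that $r>1/\tau^+$. On an $i$-dimensional subspace we have $\tau^-D^-(x)\le8\lambda(D^-+\tau^+D^+)(x)$. Both forms are diagonal, so at least $i$ vertices satisfy $\tau^-d_u^-\le8\lambda(d_u^-+\tau^+d_u^+)$. Each of them has

$$\beta(\{u\})=\frac{d_u^++\tau^-d_u^-}{d_u^-+\tau^+d_u^+}\le\frac1{\tau^+}+8\lambda\le\sqrt{r/\tau^+}+8\lambda .\qquad∎$$

### Step 3: From the maximum to the sum

Call a nonempty set *tight* if none of its nonempty subsets has smaller badness. Every nonempty set contains a tight set of no greater badness.

**Lemma 5.** *Let $\mathcal S$ be a family of disjoint tight sets of badness at most $a<\infty$, and let $\beta(T)\le b<\infty$. Split $T$ into the pieces $T\cap S$, for $S\in\mathcal S$, and $T\setminus\bigcup\mathcal S$. Then some nonempty piece has badness at most $3b+2a$.*

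*Proof.* Let $w(\cdot,\cdot)$ denote the positive weight between two disjoint sets. Fix $S\in\mathcal S$, and put $U=S\cap T$ and $U'=S\setminus T$. Tightness gives $Q(U')\ge\beta(S)P(U')$, and $P$ is subadditive on disjoint sets. Hence

$$Q(U)-2w(U,U')=Q(S)-Q(U')\le\beta(S)\big(P(S)-P(U')\big)\le aP(U).$$

Also $Q(U)\ge w(U,U')+w(U,T\setminus U)$. Combining the two bounds,

$$w(U,T\setminus U)\le w(U,U')+aP(U).$$

Sum this over $S$. The left-hand side counts every positive edge between two different pieces at least once. The terms $w(U,U')$ add up to at most $\operatorname{cut}^+(T)\le Q(T)$. Therefore

$$\sum_{\text{pieces}}Q\le3Q(T)+2a\sum_{\text{pieces}}P\le(3b+2a)\sum_{\text{pieces}}P,$$

where the last step uses $Q(T)\le bP(T)$ and subadditivity. Now average. ∎

**Lemma 6.** $\ \sum_{i\le k}\beta_i\le\mathrm{OPT}_k\le48\sum_{i\le k}\beta_i$.

*Proof.* Among any $k$ disjoint clusters, the $i$-th smallest badness is at least $\beta_i$. This gives the lower bound.

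For the upper bound, let $n_j=\#\{i\le k:\beta_i\le4^j\}$ for $j\in\mathbb Z$. We build families $\mathcal S_j$ of $n_j$ disjoint tight sets, each of badness at most $6\cdot4^j$. For very negative $j$, the number $n_j$ counts the indices with $\beta_i=0$, and we start with that many sets of badness 0.

Given $\mathcal S_{j-1}$, take $n_j$ disjoint sets of badness at most $4^j$. By Lemma 5, each contains a tight set of badness at most $3\cdot4^j+12\cdot4^{j-1}=6\cdot4^j$ that lies either inside one member of $\mathcal S_{j-1}$ or outside all of them. Call these $n_j$ tight sets *candidates*. We enlarge $\mathcal S_{j-1}$ by two kinds of move:

- add a candidate that lies outside all members;
- replace a member by two or more of the candidates inside it.

Making all possible moves in full would give at least $n_j$ sets. We can therefore stop at exactly $n_j$. A move that raises the count by $r\ge1$ introduces at most $2r$ new sets. So the total badness grows by at most $12\cdot4^j(n_j-n_{j-1})$.

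Each of the $n_j-n_{j-1}$ new indices has $\beta_i>4^{j-1}$. Summing over $j$, until $n_j=k$, gives the upper bound. ∎

### Step 4: The spectral lower bound

Let $C_1,\dots,C_k$ attain $\mathrm{OPT}_k$, so that every $P(C_i)$ is positive. Split these clusters into two groups so as to maximize the negative weight between the groups. Let $I$ index the larger group, so $|I|\ge\lceil k/2\rceil$.

Moving one cluster to the other group cannot increase that weight. So the negative weight from $C_i$, $i\in I$, to the other clusters of its group is at most $\frac12\operatorname{cut}^-(C_i)\le\frac12P(C_i)$.

Let $\hat P,\hat Q$ be the matrices of $P,Q$ in the basis $(\mathbf 1_{C_i})_{i\in I}$. Diagonal dominance gives $\hat P\succeq\frac12\operatorname{diag}(P(C_i))$. By the min–max principle, the $i$-th eigenvalue of $(\hat Q,\hat P)$ is at least $\lambda_i$. Since $\hat Q\succeq0$,

$$\sum_{i\le|I|}\lambda_i\le\operatorname{Tr}(\hat P^{-1}\hat Q)\le2\sum_{i\in I}\beta(C_i)\le2\,\mathrm{OPT}_k .$$

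This is the lower bound in (5.1).

### Step 5: Putting it together

Let $\sigma_i$ be the largest number of the form $2^j$, $j\in\mathbb Z$, that is not $i$-feasible. Set $\sigma_i=0$ if there is none. By Lemma 4, $\sigma_i\le\min\{\lambda_i,\beta_i\}$.

If $\sigma_i>0$, then $2\sigma_i$ is $i$-feasible, so $\beta_i\le2K_2\psi_i(\sigma_i)$. If $\sigma_i=0$, then arbitrarily small scales are $i$-feasible, so $\beta_i=0$.

Only polynomially many scales need to be tested. All scales above $\max\{\tau^-,1/\tau^+\}$ are feasible. A nonzero $\beta_i$ is at least $2^{-\mathrm{poly}}$, so by Lemma 4 there is a computable scale $2^{-\mathrm{poly}}$ that is feasible only if $\beta_i=0$.

Lemma 6 now gives (5.2) with $K=96K_2$. Since $\psi_i$ is increasing and $\sigma_i\le\lambda_i$, the upper bound in (5.1) follows. ∎
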